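# A Short Proof of Gander's Theorem on Least Squares with a Quadratic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gander's theorem expresses the difference between two stationary values of ‖Ax − b‖², under the constraint ‖Cx − d‖ = α, in terms of the Lagrange multipliers. We prove it for arbitrary real data by evaluating the scalar product of the two residuals. The proof needs neither an expansion of the objective nor an elimination step. The same line gives Gander's companion identities and carries over to an arbitrary quadratic objective. For least squares with C ≠ 0 and α > min ‖Cx − d‖, it follows that the minimizers are exactly the stationary points with the largest multiplier.

## 0. Introduction.

All matrices and vectors are real, ‖·‖ is the Euclidean norm, and NS denotes the nullspace. Let A be an (m × n) matrix, C a (p × n) matrix, b and d vectors of matching lengths, and α ≥ 0. We study the problem

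$$\|Ax-b\|=\min\qquad\text{subject to}\qquad \|Cx-d\|=\alpha . \tag{0.1}$$

It may have many stationary points. The main theorem of Gander's report [3, Theorem 2.1] is an identity that ranks them by their multipliers.

A small example shows the idea of our proof. Minimize (x − 2)² subject to x² = 1. The stationary points are x₁ = 1 and x₂ = −1, with multipliers λ₁ = 1, λ₂ = −3 and residuals r₁ = −1, r₂ = −3. With δ = (x₁ − x₂)²/2 = 2 we find

$$r_1^2+\lambda_1\delta \;=\; 3 \;=\; r_2^2+\lambda_2\delta .$$

The common value 3 is the product r₁r₂. This holds in general, so Gander's theorem amounts to the symmetry of the scalar product.

The complete proof is the one given for Theorem 2.1 below. The rest of Section 2 recovers Gander's other theorems characterizing the solutions. Section 3 compares the argument with earlier ones, and Section 4 treats general quadratic objectives.

## 1. Definitions and Remarks.

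The *normal equations* of (0.1) are

$$(A^TA+\lambda C^TC)\,x=A^Tb+\lambda C^Td,\qquad \|Cx-d\|=\alpha . \tag{1.1}$$

In terms of the residuals r = Ax − b and s = Cx − d they read

$$r^TA=-\lambda\, s^TC,\qquad \|s\|=\alpha . \tag{1.2}$$

The residuals of a point xᵢ are written rᵢ and sᵢ.

Two further facts are needed only for the corollaries. Put α_min = min ‖Cx − d‖. Since Cᵀs = 0 holds only at minimizers of ‖Cx − d‖,

$$\alpha>\alpha_{\min}\quad\Longrightarrow\quad C^Ts\neq0\ \text{ at every feasible } x. \tag{1.3}$$

The second fact is Lagrange's rule. If φ and ψ are continuously differentiable, x minimizes φ on the set ψ = 0, and grad ψ(x) ≠ 0, then grad φ(x) + λ grad ψ(x) = 0 for some real λ.

## 2. The Least Squares Problem with an Equality Constraint.

### 2.1 Comparison of Two Stationary Points.

**Theorem 2.1** (Gander). *Any two solutions (x₁, λ₁), (x₂, λ₂) of (1.1) satisfy*

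$$\|Ax_2-b\|^2-\|Ax_1-b\|^2=\frac{\lambda_1-\lambda_2}{2}\,\|C(x_1-x_2)\|^2 . \tag{2.1}$$

**Proof.** Put δ = ½‖C(x₁ − x₂)‖² = ½‖s₁ − s₂‖² = α² − s₁ᵀs₂. By (1.2),

$$r_1^T(r_2-r_1)=r_1^TA(x_2-x_1)=-\lambda_1 s_1^TC(x_2-x_1)=-\lambda_1 s_1^T(s_2-s_1)=\lambda_1\delta .$$

The same holds with the indices exchanged, so

$$\|r_1\|^2+\lambda_1\delta\;=\;r_1^Tr_2\;=\;\|r_2\|^2+\lambda_2\delta .\qquad\square \tag{2.2}$$

Nothing was assumed about ranks, nullspaces or the signs of the multipliers. The middle term of (2.2) also yields the second identity of [3], which has a separate computation there.

**Theorem 2.2** (compare [3, Theorem 2.2 and Corollary 2.2]). *Any two solutions of (1.1) satisfy*

$$\|A(x_1-x_2)\|^2=-\frac{\lambda_1+\lambda_2}{2}\,\|C(x_1-x_2)\|^2 , \tag{2.3}$$

$$(\lambda_1+\lambda_2)\left(\|Ax_2-b\|^2-\|Ax_1-b\|^2\right)=(\lambda_2-\lambda_1)\,\|A(x_1-x_2)\|^2 . \tag{2.4}$$

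**Proof.** By (2.2), ‖r₁ − r₂‖² = ‖r₁‖² + ‖r₂‖² − 2r₁ᵀr₂ = −(λ₁ + λ₂)δ, which is (2.3). To get (2.4), multiply (2.1) by λ₁ + λ₂ and insert (2.3). □

**Corollary 2.1.** *Let α > α_min. If two solutions of (1.1) have λ₁ ≠ λ₂, then δ > 0 and λ₁ + λ₂ ≠ 0. In particular, (2.4) may be divided by λ₁ + λ₂ unless both multipliers vanish.*

**Proof.** If δ = 0, then s₁ = s₂, and r₁ = r₂ by (2.3). Now (1.2) gives (λ₁ − λ₂)Cᵀs₁ = 0, contrary to (1.3). If λ₁ + λ₂ = 0, then r₁ = r₂ by (2.3), and (2.1) gives δ = 0, which we have just excluded. □

**Corollary 2.2** (compare [3, Corollary 2.1 and Theorem 2.3]). *Let C ≠ 0 and α > α_min. Then (0.1) is solvable, and there is a largest multiplier λ̂ among the solutions of (1.1). A vector x solves (0.1) if and only if (x, λ̂) solves (1.1). The minimizer is therefore unique if AᵀA + λ̂CᵀC is nonsingular.*

**Proof.** The function ‖Cx − d‖ takes every value above α_min, so there is a feasible point, with residual r₀ say. The pairs (Ax − b, Cx − d) form an affine subspace. Those with ‖s‖ = α and ‖r‖ ≤ ‖r₀‖ form a nonempty compact set, so the minimum is attained.

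By (1.3) and Lagrange's rule, every minimizer solves (1.1) with some multiplier. By (2.1) and Corollary 2.1, equal multipliers give equal values of ‖Ax − b‖, and a larger multiplier gives a strictly smaller value. The assertions follow. □

**Corollary 2.3** (compare [3, Corollary 2.3]). *Let α > α_min and NS(A) ∩ NS(C) = {0}. If (x₁, λ₁) solves (1.1) with λ₁ > 0, then every other solution has λ₂ < −λ₁.*

**Proof.** If δ = 0, then λ₁ = λ₂ by Corollary 2.1, and x₁ − x₂ lies in both nullspaces by (2.3). The two solutions then coincide. Hence δ > 0, and (2.3) gives λ₁ + λ₂ ≤ 0. Corollary 2.1 excludes equality. □

**Remark.** The three corollaries need α > α_min, although Theorems 2.1 and 2.2 do not. For A = (1), b = 0, C = (1, 0)ᵀ, d = (0, 1)ᵀ and α = α_min = 1, the pair (0, λ) solves (1.1) for every λ.

### 2.2 Singular Normal Equations.

The remaining theorem of [3, Section 2] is proved there with the generalized singular value decomposition. A direct argument is also available.

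Assume NS(A) ∩ NS(C) = {0} and put B_λ = AᵀA + λCᵀC. Since B₁ is positive definite, B_λ is singular for only finitely many λ. For every other λ, the linear system in (1.1) has a unique solution x(λ), which is rational in λ. Put s(λ) = Cx(λ) − d. Such a λ is a multiplier exactly when ‖s(λ)‖ = α.

**Theorem 2.3** ([3, Theorem 2.4]). *Let NS(A) ∩ NS(C) = {0}, let B_ν be singular, and suppose that ℓ = lim_{λ→ν} ‖s(λ)‖² is at most α². Then (1.1) has a solution (x, ν), and x is unique if and only if ℓ = α².*

**Proof.** For every real t, the system defining x(λ) can be rewritten as

$$B_t\,x(\lambda)=A^Tb+t\,C^Td+(t-\lambda)\,C^Ts(\lambda). \tag{2.5}$$

Taking t = 1 shows that x(λ) is bounded near ν. Being rational, it has a limit x₀, and B_ν x₀ = Aᵀb + νCᵀd. The general solution of this system is x₀ + v with v ∈ NS(B_ν).

Taking t = ν gives B_ν(x(λ) − x₀) = (ν − λ)Cᵀs(λ). Multiplication by vᵀ shows that (Cv)ᵀs(λ) = 0, and in the limit we obtain

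$$\|C(x_0+v)-d\|^2=\ell+\|Cv\|^2 .$$

If Cv = 0, then AᵀAv = 0, so Av = 0 and v = 0. Thus for ℓ = α² only v = 0 satisfies the constraint. For ℓ < α², every nonzero v ∈ NS(B_ν) has two multiples that satisfy it. □

This orthogonal splitting is the familiar one from the "hard case" of trust region methods [5].

## 3. The Case of a Sphere and Earlier Proofs.

For C = I and d = 0, the ordering of stationary values by multipliers goes back to Forsythe and Golub [2]. Browne [1] also proved it; see the account in [7, Appendix C]. According to [3, Section 3], Kahan obtained (2.1) for the sphere in an unpublished manuscript, which we have not seen. Spjøtvoll [6] obtained it with the right side written as (λ₁ − λ₂)(α² − x₁ᵀx₂). The equality of these two expressions for δ is pointed out in [3], and we have used it above. Related results for trust region problems are due to Lucidi, Palagi and Roma [4] and to Wang, Song and Xia [8, Lemma 3.1 and Remark 3.1].

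Gander's proof for general C and d multiplies each of the two linear systems by each of x₁ and x₂. It combines the four scalar equations, expands the constraints to show that two four-term expressions agree, and averages these expressions. Three more computations of this kind give his Theorems 2.2, 7.1 and 7.2.

The shortest alternative we know, and the closest to our proof, uses the expansion of the Lagrangian that is standard in trust region theory (see [5]). With h = x₂ − x₁, one expands the objective and the constraint:

$$\|r_2\|^2-\|r_1\|^2=2r_1^TAh+\|Ah\|^2,\qquad 0=2s_1^TCh+\|Ch\|^2 .$$

Adding λ₁ times the second equation to the first and using (1.2) gives

$$\|r_2\|^2-\|r_1\|^2=\|Ah\|^2+\lambda_1\|Ch\|^2 . \tag{3.1}$$

One then exchanges the indices, subtracts to eliminate ‖Ah‖², and divides by two.

That route is already much shorter than Gander's, and it is algebraically related to ours: (3.1) says that ‖r₂‖² − ‖r₁‖² − ‖Ah‖² = 2λ₁δ, and the left side equals 2r₁ᵀ(r₂ − r₁). Starting from this scalar product removes the expansion of the objective, the Lagrangian combination and the elimination. The term ‖Ah‖², which does not occur in the theorem, is never introduced. What remains is one substitution of (1.2) and an appeal to symmetry.

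Evaluating a symmetric product in two ways is a classical device, used for instance to prove the orthogonality of eigenvectors. Our contribution is its application to r₁ᵀr₂, which gives (2.2). We do not know of an earlier proof in this form.

## 4. Generalizations.

Now let A be any (n × n) matrix, b an n-vector and γ a number. We minimize

$$F(x)=x^TAx+b^Tx+\gamma\qquad\text{subject to}\qquad\|Cx-d\|=\alpha .$$

With the gradient g(x) = (A + Aᵀ)x + b, the normal equations of [3, Section 7] are

$$g(x)=-\lambda\,C^Ts,\qquad\|s\|=\alpha . \tag{4.1}$$

**Theorem 4.1** (compare [3, Theorems 7.1, 7.2 and Corollary 7.2]). *Let (x₁, λ₁), (x₂, λ₂) solve (4.1), and put h = x₂ − x₁. Then*

$$F(x_1)-F(x_2)=\frac{\lambda_2-\lambda_1}{4}\,\|Ch\|^2,\qquad h^TAh=-\frac{\lambda_1+\lambda_2}{4}\,\|Ch\|^2, \tag{4.2}$$

$$(\lambda_1+\lambda_2)\,\bigl(F(x_1)-F(x_2)\bigr)=(\lambda_1-\lambda_2)\,h^TAh . \tag{4.3}$$

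**Proof.** The role of r₁ᵀr₂ is taken by the symmetric expression

$$P=\tfrac12x_1^T(A+A^T)x_2+\tfrac12b^T(x_1+x_2)+\gamma .$$

With δ = ½‖Ch‖² as before,

$$P-F(x_1)=\tfrac12\,g(x_1)^Th=-\tfrac12\lambda_1s_1^T(s_2-s_1)=\tfrac12\lambda_1\delta .$$

By symmetry, F(x₁) + ½λ₁δ = P = F(x₂) + ½λ₂δ. Since hᵀAh = F(x₁) + F(x₂) − 2P, both formulas in (4.2) follow, and together they imply (4.3). □

Formula (7.11) of [3] is printed with the opposite sign. The last line of its proof there agrees with (4.3).

**Corollary 4.1** (compare [3, Corollary 7.1]). *Let α > α_min, and suppose that F attains its minimum on the feasible set. Then (4.1) has a largest multiplier λ̂, and x is a minimizer if and only if (x, λ̂) solves (4.1).*

**Proof.** The second paragraph of the proof of Corollary 2.2 applies, with (4.2) in place of (2.1), once we know that λ₁ ≠ λ₂ implies Ch ≠ 0.

Suppose that λ₁ ≠ λ₂ and Ch = 0. Put w = Cᵀs₁, which is nonzero by (1.3). From (4.1) and (4.2),

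$$g(x_1)^Th=0,\qquad h^TAh=0,\qquad (A+A^T)h=(\lambda_1-\lambda_2)\,w .$$

Since s₁ᵀCw = ‖w‖² > 0, the point z = x₁ + tw is feasible for t = −2‖w‖²/‖Cw‖² ≠ 0. Every point z + τh is then feasible, and

$$F(z+\tau h)=F(z)+\tau\,t\,(\lambda_1-\lambda_2)\,\|w\|^2 .$$

This is unbounded below in τ, a contradiction. □
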